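# Fed-Fork: List-Decodable Federated Edge Learning at Optimal Speed with a Byzantine Majority of Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated edge learning with several parameter servers (PSs) usually assumes that most PSs are benign. We drop this assumption and determine the exact cost. We keep the network of Fed-MS: the clients are benign and synchronous, reach all $P$ PSs, upload to one PS per round, and share no keys. Our algorithm, Fed-Fork, runs any training method whose server adds up the uploads. With high probability, it gives each client a short list containing the exact result that a trusted server would produce. Let $r(H)$ be the number of training steps per round promised when the unknown set of benign PSs is $H$. Up to a delay independent of the training length, Fed-Fork attains $r$ whenever $\sum_i r(H_i)\le1$ for all disjoint sets $H_i$. For large models and vanishing error, this condition is also necessary for every protocol that has model-sized uploads and treats local training as a black box. With at most $B<P$ Byzantine PSs, the optimal slowdown in this setting is therefore $\nu=\lfloor P/(P-B)\rfloor$, with lists of size $\nu$. For deterministic error-free protocols it is $P/(P-B)$. In smooth, strongly convex stochastic optimization with lists of size $\nu$, the factor $\nu$ remains necessary even with unlimited communication.**

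***Index Terms*—Federated Learning, Edge Networks, Byzantine Majority, List Decoding.**

## I. Introduction

In federated edge learning (FEEL), clients train a common model through parameter servers (PSs) at the network edge. These PSs are exposed, and a captured PS can send a different false model to every client. Qi et al. [1] proposed Fed-MS for this threat. Each client uploads to one of $P$ PSs per round and applies a trimmed mean to their replies. Their aim is the convergence and upload cost of a trusted server.

Qi et al. assume that the Byzantine PSs are a minority and regard the problem as infeasible otherwise. This is true if a client must name the global model uniquely. Byzantine PSs as numerous as the benign ones can imitate a whole system with different clients. However, edge PSs often share an operator or a software stack, so one breach can capture most of them. It is then useful to obtain a few candidate models, one of which is right, and to choose among them on local data.

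A list is easy to get at a high price. If at most $B$ PSs are Byzantine, the clients can train separately through $B+1$ PSs, which multiplies the number of rounds by $B+1$. We ask how fast training can be, as a function of which PSs turn out to be benign.

The answer is that clients pay only for the complete false systems that the adversary can afford to imitate. With six Byzantine PSs out of ten, the optimal slowdown is 2 rather than 7. Our contributions follow. All of them assume benign, synchronous clients that can reach every PS.

- **The attainable speeds.** For training methods whose server adds up the uploads, Fed-Fork attains every speed profile $r$ whose values on disjoint sets of PSs sum to at most 1 (Theorem 1). For large models and vanishing error, no black-box protocol with model-sized uploads attains any other profile (Theorem 3). A known bound $B<P$ gives the optimal slowdown $\nu=\lfloor P/(P-B)\rfloor$. Without any bound, one protocol has slowdown $P/(P-B)$ for the actual $B$, and so has no asymptotic slowdown when nobody attacks.
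- **The value of randomness.** In the same regime, the optimal slowdown of deterministic error-free protocols is a fractional covering number, equal to $P/(P-B)$ for a known bound $B$ (Theorems 2 and 3). If $B$ is unknown, they lose a further factor of at least $\ln P$ for some $B$.
- **The minimax rate.** Consider smooth, $\mu$-strongly convex objectives and $K$ clients, each drawing $E$ gradients of variance $\sigma^2$ per round. After $N$ rounds, the minimax squared error of the best of $\nu$ listed models is asymptotically $\nu\sigma^2/(\mu^2KEN)$, within a factor $1-1/K$ (Theorem 4). The lower bound allows unlimited communication.

**Roadmap.** Section II reviews earlier work, and Section III states the model. Section IV describes Fed-Fork. Section V contains the proofs, Section VI evaluates the bounds on examples, and Section VII concludes.

## II. Related Work

**Federated Learning with Byzantine Servers.** Fed-MS [1] supplies our network model. We do not use its convergence analysis, whose step (22) omits a cross term that need not vanish for a biased filter. ByzSGD [3] and LiuBei [4] require fewer than a third of the PSs to be Byzantine. Unlike us, they also tolerate Byzantine clients. Del Pozzo et al. [5] obtain privacy and asynchrony under the same one-third bound, using cryptography. BTARD [6] audits aggregation by random projections, and assumes signatures and a benign majority of peers. VerifyNet [7] detects false aggregates with the help of keys. Reed–Solomon coded aggregation, as in [8], corrects $B<P/2$ false replies at $P/(P-2B)$ times the upload volume.

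**Learning and Communication with a Faulty Majority.** List-decodable learning was developed for untrusted data [9]. LiD-FL [10] applies it to a Byzantine majority of clients under a trusted server, and lets clients choose from the list with local data. For sending a message over parallel channels, Wullschleger [11] determined the optimal list size, so the number $\lfloor P/(P-B)\rfloor$ is not new as a list size. Jaggi et al. [12] give one-way rates against a corrupted minority of channels. Ghaffari and Haeupler [13] list-decode two-party interactive protocols. To our knowledge, the optimal speed of repeated aggregation through a Byzantine majority was not known.

**Techniques That We Borrow.** We use linear fingerprints [14], rewinding [15], player elimination [16], coded error detection followed by diagnosis [17], general adversary structures [18], and earliest-deadline-first scheduling [19]. The proof of Theorem 3(c) adapts the converse for multilevel diversity coding [20]. The new part of the algorithm is to fork each client by the verdicts it hears, and to schedule the forks so that the true ones stay in step without any agreement.

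## III. System Model and Problem Definitions

### A. Federated Edge Learning Model with Byzantine PSs

There are $K\ge2$ clients and a set $\mathcal P$ of $P$ PSs. A fixed, unknown, nonempty set $H\subseteq\mathcal P$ is benign. Messages travel only between a client and a PS, and the receiver knows the sender. Each synchronous round has three stages.

- **Local Training.** Each client computes on its data.
- **Model Aggregation.** Each client uploads at most one message, to one PS of its choice.
- **Model Dissemination.** Each PS may send a message to each client.

**Capability and Knowledge of Byzantine PSs.** The PSs outside $H$ collude, have unlimited computing power, and may send different messages to different clients. They know all data, all messages and all past coin tosses, but no future coin tosses.

**Capability and Knowledge of Clients.** All clients follow the protocol. They have no keys and no shared randomness.

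| Notation | Definition |
|---|---|
| $H$, $\mathcal H$ | Benign set, family of possible benign sets |
| $N$, $T$ | Number of rounds, number of training steps |
| $G_k$, $x_j$ | Local training map of client $k$, true model at step $j$ |
| $r$, $\rho$ | Speed profile, its least positive value |
| $C$, $W$ | Class and roster of a branch |

TABLE I: Main notation.

### B. Problem Definition

Let $\mathbb F$ be the real field or a finite field. A *training method* gives client $k$ a map $G_k$ from finite sequences in $\mathbb F^d$ to $\mathbb F^d$. With a trusted server it produces, one step per round, the *true trajectory*

$$x_j=\sum_{k=1}^K G_k(x_1,\dots,x_{j-1}),\qquad j=1,2,\dots \tag{1}$$

For FedAvg [2], $G_k$ is $1/K$ times the model reached by local SGD from $x_{j-1}$. Momentum and control variates also fit (1), and no convexity is needed. A client draws its mini-batches the first time it evaluates $G_k$ on a given argument and stores the result. Thus $G_k$ can be treated as a fixed map.

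A protocol *delivers step $T$ on $H$ with error $\delta$* if, for all maps $G_k$ and all behavior of the PSs outside $H$, every client's output contains $x_T$ with probability at least $1-\delta$. The *slowdown* is the limiting ratio of rounds to delivered steps.

A *speed profile* is a nonzero, nondecreasing map $r$ from subsets of $\mathcal P$ to $[0,1]$ with $r(\emptyset)=0$. It asks for about $r(H)N$ steps in $N$ rounds, for every $H$ with $r(H)>0$. We will show that the attainable profiles are those satisfying the *packing condition*

$$r(H_1)+\dots+r(H_n)\le1\quad\text{for all pairwise disjoint }H_1,\dots,H_n. \tag{2}$$

For a family $\mathcal H$ of nonempty sets, let $\nu(\mathcal H)$ be the largest number of pairwise disjoint members. Let

$$\tau^*(\mathcal H)=\min\Big\{\sum_s y_s:\ y\ge0,\ \sum_{s\in H}y_s\ge1\text{ for all }H\in\mathcal H\Big\}.$$

If $\mathcal H$ consists of all sets of size at least $P-B$, then $\nu=\lfloor P/(P-B)\rfloor$ and $\tau^*=P/(P-B)$.

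## IV. The Fed-Fork Algorithm

### A. Challenges and Solutions

The first challenge is that no vote among the PSs can identify a liar. However, every benign PS hears from all clients, so it can check the other PSs' sums by itself. All benign PSs then reach the same verdict without communicating. A client groups the PSs by the verdicts they announce and runs one copy of itself, a *branch*, for each group that could be the benign set. One branch at each client is the true one.

The second challenge is timing. A step needs an upload from the true branch of every client, and each client sees different false branches. We let the time windows of a branch depend only on the verdicts it follows. The true branches then have identical windows. Condition (2) will let each client serve all its branches on time.

### B. Detailed Description

Fix a profile $r$ satisfying (2), and a set $\Lambda\subseteq\mathbb F$ of size $\lceil P^2d/\delta\rceil$. A *test* is a linear map $\varphi(v)=\sum_{i=1}^d v_i\lambda^{i-1}$ with $\lambda\in\Lambda$.

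A branch holds the following state:

- a *roster* $W$ of PSs that take turns aggregating;
- a *class* $C\subseteq W$ of PSs that have announced every verdict it followed;
- a counter $e$ and a real-valued clock $u$;
- a sequence $z$ of models, of which some prefix is *confirmed*.

A *sweep* visits every PS of the roster once. A *run* is a series of sweeps with the same roster, numbered $e=1,2,\dots$. The sums of sweep $e-2$ are audited in sweep $e$, with tests issued in sweep $e-1$.

**Algorithm 1: Fed-Fork**

**For each client $k$.** Start one branch with $C=W=\mathcal P$, $e=1$, $u=0$ and $z$ empty. Every branch repeats the following.

1. *Sweep.* Set the *pace* $p=\rho$ if $e=1$, and $p=r(W)$ otherwise. Visit each $s\in W$ in increasing order.
   - The visit occupies the real interval $(u,u+1/p]$. Its *window* consists of rounds $\lceil u\rceil+1,\dots,\lceil u+1/p\rceil$.
   - The visit is served in one round of its window. In each round the client serves, among all its branches, the pending visit whose window ends first.
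   - To serve it, compute $a^k_{e,s}=G_k(z)$. If $s\in C$, upload $a^k_{e,s}$ and $C$ to $s$. If also $e\ge3$, include $\varphi(a^k_{e-2,t})$ and $\varphi(b^k_{e-2,t})$ for all $t\in W$, where $\varphi$ is the test received from $s$ in sweep $e-1$.
   - At the end of the window, read from $s$ a vector $b^k_{e,s}$, a test, and a set called its *verdict*. If $s\notin C$ or the reply is missing or malformed, use the zero vector, any test and the empty set.
   - Append $b^k_{e,s}$ to $z$ and add $1/p$ to $u$.
2. *Fork.* For $V\subseteq C$, let $C_V$ be the set of $s\in V$ whose verdict was $V$. Replace the branch by one child for each $V$ with $r(C_V)>0$. The child has class $C_V$ and roster $V$.
   - If $V=W$, the child *continues*. It confirms the vectors of sweep $e-2$ if $e\ge3$, and increments $e$.
   - Otherwise the child *restarts*. It cuts $z$ back to the confirmed prefix and sets $e=1$. It also pauses by adding $|W|/r(W)$ to $u$, where $W$ is the parent's roster.

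After round $N$, output the confirmed prefix of every branch.

**For each PS $s$.** Maintain $W,e,u$ by the same rules, taking $V$ to be its own verdict. At the end of the window of its visit, send all clients:

1. the sum $\sum_k a^k_{e,s}$;
2. a fresh, uniformly random test;
3. a verdict, which is the intersection of the $K$ uploaded classes. If $e\ge3$, first remove from it the first $t\in W$, if any, such that for some client $k$

$$\varphi(b^k_{e-2,t})\ne\sum_{l}\varphi(a^l_{e-2,t}). \tag{3}$$

**An example.** Let $P=10$ and $B=6$, and let $r=1/2$ on sets of size at least four and $r=0$ elsewhere. A client has at most two branches, and every window has two rounds. Some clients may serve the true branch in the first round and others in the second. The PS replies after the second.

## V. Convergence Analysis and Lower Bounds

### A. Analysis of the Schedule

Fix a client and any behavior of the PSs. Its sweeps form a tree. Siblings have disjoint classes, each contained in the class of their parent. Hence coexisting branches have disjoint classes, each with positive $r$.

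**Lemma 1.** *At every real time, the paces of a client's visits in progress sum to at most 1.*

*Proof.* Say that the first sweep of a run *owns* its class, and any later sweep owns its roster. The pace of a sweep is at most the value of $r$ on the set it owns. That set is contained in the class of its parent, because a child's roster is a subset of its parent's class.

Take two sweeps in progress at the same time. Neither is an ancestor of the other, so they lie in the subtrees of two distinct siblings. The set owned by each is contained in the class of the corresponding sibling, unless the sweep is that sibling itself and is a continuing child.

In that exceptional case the other sibling restarts. It pauses for $|W|/r(W)$, which is exactly the duration of the continuing sweep, so the two sweeps cannot overlap. Hence simultaneous sweeps own disjoint sets, and (2) applies. ■

**Lemma 2.** *Every visit is served within its window.*

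*Proof.* Windows are nonempty because $p\le1$. Suppose $n$ visits have windows inside rounds $\alpha+1,\dots,\beta$. Their real intervals lie in $(u_0,\beta]$ for some $u_0>\alpha-1$. For each visit, pace times length equals 1. Lemma 1 gives $n\le\beta-u_0<\beta-\alpha+1$, so $n\le\beta-\alpha$.

Now suppose a visit whose window ends in round $\beta$ is missed. Let $\alpha<\beta$ be the last round up to $\beta$ in which the client was idle or served a visit whose window ends after $\beta$. Set $\alpha=0$ if there is no such round. The missed visit and the $\beta-\alpha$ visits served after round $\alpha$ were not pending in round $\alpha$. So these $\beta-\alpha+1$ visits all have windows inside $\alpha+1,\dots,\beta$, a contradiction. ■

### B. Analysis of the True Branch

Call a branch *true* if its class contains $H$. A visit of the true branches is *wrong* if $b^k_{e,s}\ne\sum_l a^l_{e,s}$ for some client $k$.

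**Lemma 3.** *If $r(H)>0$, then with probability at least $1-\delta$ the following hold throughout the execution.*

1. *Every client has a true branch. These branches and all benign PSs have the same $W,e,u$.*
2. *No confirmed sweep of the true branches contains a wrong visit.*
3. *The true branches have at most $P$ runs.*

*Proof.* We induct on the sweeps. Suppose item 1 holds at the start of sweep $e$. By Lemma 2, each benign PS receives the uploads of all $K$ true branches in time. No other branch writes to it, since classes are disjoint. Therefore visits to benign PSs are never wrong, and all benign PSs receive the same $K$ classes, each containing $H$.

By linearity, a visit that is not wrong never satisfies (3). Suppose sweep $e-2$ has a wrong visit, and let $t$ be the first. Then $t\notin H$, and $v=b^k_{e-2,t}-\sum_l a^l_{e-2,t}$ is nonzero for some $k$. This vector is fixed before the tests of sweep $e-1$ are drawn. A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. So a given benign PS has $\varphi(v)=0$ with probability at most $d/|\Lambda|$. Call this event a *miss*.

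If there is no miss, all benign PSs announce the same verdict $V$. It contains $H$ and is contained in every uploaded class. Each client therefore creates a child with roster $V$ whose class contains $H$, and item 1 persists. We have $V=W$ only if sweep $e-2$ has no wrong visit, which gives item 2. Every restart strictly shrinks a roster that contains $H$, which gives item 3.

Until the first miss, each run audits at most one sweep with a wrong visit. A union bound over at most $P$ runs and $P$ benign PSs bounds the probability of a miss by $P^2d/|\Lambda|\le\delta$. ■

**Theorem 1.** *Let $r$ satisfy (2), and let $\mathbb F$ have at least $P^2d/\delta$ elements. For every training method (1) and every $H$ with $r(H)>0$, with probability at least $1-\delta$, each client of Fed-Fork outputs after $N$ rounds a list containing $(x_1,\dots,x_J)$, where*

$$J\ge r(H)\,\big(N-4P^2/\rho\big).$$

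*The list has at most as many entries as there are disjoint sets with positive $r$. In each round, a client evaluates $G_k$ at most once and uploads at most $d+2P$ field elements and $P$ bits.*

*Proof.* Assume the event of Lemma 3. Suppose all true branches hold $z=(x_1,\dots,x_{j-1})$ and the next visit is not wrong. Then they all append $x_j$. Restarts return to the confirmed prefix, so by induction that prefix is a prefix of the true trajectory.

Divide the real interval $(0,N]$ into runs, counting each pause with the run before it. A run with roster $W$ and $e$ completed sweeps confirms at least $c=\max(e-3,0)$ sweeps of $|W|$ steps each. Its duration has three parts:

- the first sweep, which takes at most $P/\rho$;
- at most $c+2$ further completed sweeps, each taking $|W|/r(W)$;
- a pause or an unfinished sweep, which takes at most $P/\rho$.

Since $r(W)\ge r(H)\ge\rho$, the run lasts at most $c|W|/r(H)+4P/\rho$. Summing over at most $P$ runs gives $N\le J/r(H)+4P^2/\rho$. The list bound follows from the disjointness of classes, and the costs can be read from Algorithm 1. ■

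**Corollary 1.** *Under the field condition of Theorem 1, the following hold with error $\delta$.*

*(a) If $H$ belongs to a known family $\mathcal H$, step $T$ is delivered in $\nu(T+4P^2)$ rounds with lists of size at most $\nu=\nu(\mathcal H)$.*

*(b) With no knowledge of $H$, step $T$ is delivered in $TP/|H|+4P^3$ rounds, rounded up. The true branch is among the $\lfloor P/|H|\rfloor$ branches with the largest classes.*

*Proof.* For (a), set $r=1/\nu$ on sets containing a member of $\mathcal H$, and $r=0$ elsewhere. For (b), set $r(S)=|S|/P$, and note that at most $\lfloor P/|H|\rfloor$ disjoint classes have size at least $|H|$. ■

A client that needs a single model can test its $\nu$ candidates on $n$ fresh samples from its own distribution and keep the best. Suppose the loss lies in $[0,1]$. By Hoeffding's inequality, with additional error $\delta$, the chosen model's expected loss on that distribution exceeds that of $x_T$ by at most $\sqrt{2\ln(2\nu/\delta)/n}$.

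### C. Analysis of a Deterministic Variant

Write an optimal rational solution for $\tau^*=\tau^*(\mathcal H)$ as $y_s=m_s/m$ with integers $m_s,m$. Put $m(S)=\sum_{s\in S}m_s$ and $M=m(\mathcal P)=m\tau^*$. For a known bound $B$, we have $m_s=1$, $m=P-B$ and $M=P$.

**Theorem 2.** *If $\mathbb F$ has at least $M$ elements, a deterministic protocol delivers step $T$ of any method (1) on every $H\in\mathcal H$, without error, in $\lceil\tau^*(T+4PM)\rceil$ rounds. Its lists have size at most $\tau^*$. An upload has at most $d+2M$ field elements and $P+\lceil\log_2(d+1)\rceil$ bits.*

*Proof.* Discard the PSs with $m_s=0$. Let $r(S)=m(S)/M$ if $m(S)\ge m$, and $r(S)=0$ otherwise. This profile satisfies (2), has $\rho\ge1/\tau^*$, and is positive on at most $\tau^*$ disjoint sets. Change Algorithm 1 in three ways.

- A sweep visits each $s\in W$ exactly $m_s$ times, and the pause lasts $m(W)/r(W)=M$. Classes, tests and verdicts are exchanged at the first visit to each PS. The audit covers every visit of sweep $e-2$ and removes the PS of the first one that satisfies (3).
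- Only the first $m$ visits of a sweep evaluate $G_k$ and extend $z$. In the others, the client uploads parity vectors. These make its $m(W)$ vectors, in each coordinate, a word of a fixed systematic Reed–Solomon code of dimension $m$.
- If the replies that a client received in a sweep do not form a codeword in some coordinate, it reports one such coordinate during the next sweep. The test issued by a PS is the projection on the smallest reported coordinate, or on the first coordinate if none is reported.

Lemmas 1 and 2 are unchanged. In Lemma 3, all benign PSs receive the same reports and so issue the same test and the same verdict. Only a PS with a wrong visit can fail the audit.

It remains to show that a sweep with a wrong visit always fails the audit. The correct sums form a codeword. Each client's replies agree with it at the $m(H)\ge m$ visits to benign PSs. Two distinct codewords agree in fewer than $m$ positions, so a client with a wrong reply reports a coordinate. In the smallest reported coordinate, the reporting client's replies are not a codeword. They therefore differ from the correct sums, and (3) holds for some visit. Thus all three items of Lemma 3 hold with certainty.

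The first sweep of a run lasts at most $\tau^*M$. Every later sweep lasts $M$ and yields $m$ steps. The accounting in Theorem 1 now gives $N\le\tau^*J+4P\tau^*M$. ■

### D. Lower Bounds on Communication

In this subsection $\mathbb F$ is finite, logarithms are in base 2, and a model has $D=d\log|\mathbb F|$ bits. Uploads are $U$-bit strings, and downloads are unlimited. The protocol is *black-box*: client $k$ learns about $G_k$ only by evaluating it, at most $Q$ times, and outputs at most $Q$ vectors. We assume $Q\le2^{D-1}$. Our algorithms have $Q\le PN$.

We use the inputs

$$G_k(z_1,\dots,z_{j-1})=\theta_{k,j}+\mathbf 1[k=1]\,z_{j-1},\qquad z_0=0, \tag{4}$$

for which $x_j=x_{j-1}+\sum_k\theta_{k,j}$. Given $T$, let $S_{k,T}$ be the set of vectors that client $k$ outputs. For $j<T$, let $S_{k,j}$ be the set of last entries of the length-$j$ arguments on which it evaluates $G_k$. Each set has size at most $Q$.

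Let $Y_s^k$ record client $k$'s uploads to PS $s$, round by round. Write $Y_s=(Y^k_s)_k$ and $Y_H=(Y_s)_{s\in H}$, and define $Y_H^k$ likewise. Let $\mathrm{Ent}$ denote entropy. One round adds at most $1+U\Pr[k\text{ uploads to }s]$ to $\mathrm{Ent}(Y^k_s)$. Hence, for every $k$,

$$\sum_s\mathrm{Ent}(Y^k_s)\le N(U+P). \tag{5}$$

**Lemma 4.** *Suppose a protocol delivers step $T$ on $H$ with error $\delta$. Fix an input (4) and a strategy for the PSs outside $H$ that does not read the maps $G_k$. Then $\Pr[x_j\notin S_{k,j}]\le2\delta$ for all $k$ and all $j\le T$.*

*Proof.* The case $j=T$ is the definition. For $j<T$, add a uniformly random vector $v$ to $G_k$ on all length-$j$ arguments ending in $x_j$. This replaces $x_T$ by $x_T+v$. Run both inputs with the same coins. If $x_j\notin S_{k,j}$, the two executions coincide, so client $k$'s output is independent of $v$. That output contains $x_T+v$ with probability at most $Q/2^D\le1/2$. Hence $\frac12\Pr[x_j\notin S_{k,j}]\le\delta$. ■

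**Lemma 5.** *Suppose a deterministic protocol delivers step $T$ on $H$ without error. Consider its executions on inputs (4) when all PSs follow the protocol. Each value of $Y_H$ is consistent with at most $Q^{KT}$ values of $(\theta_{k,j})_{k\le K,\,j\le T}$.*

*Proof.* Fix $\theta$, and let $\theta'$ give the same $Y_H$. For a client $k$, form the hybrid input in which $k$ holds $\theta'_k$ and every other client $l$ holds $\theta_l$. Let the PSs outside $H$ replay to $k$ their messages from the execution on $\theta'$. To the other clients, let them replay their messages from the execution on $\theta$.

By induction on the rounds, $k$ behaves as on $\theta'$, the other clients behave as on $\theta$, and $H$ behaves as on both. Pick $l\ne k$. By Lemma 4 with $\delta=0$, the hybrid trajectory lies in $S_{l,1}\times\dots\times S_{l,T}$, where these sets come from the execution on $\theta$. Given $\theta$, that trajectory determines $\theta'_{k,1},\dots,\theta'_{k,T}$. So there are at most $Q^T$ possibilities for each $k$. ■

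**Theorem 3.** *Consider an $N$-round black-box protocol as above.*

*(a) If it delivers step $T_i$ on $H_i$ with error $\delta$, for pairwise disjoint $H_1,\dots,H_n$, then*

$$N(U+P)\ge\big((1-2\delta)D-\log 2Q\big)\sum_iT_i .$$

*(b) If it is deterministic and delivers step $T$ on every $H\in\mathcal H$ without error, then*

$$N(U+P)\ge\tau^*(\mathcal H)\,T\,(D-\log Q).$$

*(c) If it is deterministic and delivers step $|H|\,T$ on every nonempty $H$ without error, then*

$$N(U+P)\ge PT\,(D\ln P-P\log Q).$$

*Proof.* (a) Let the $\theta_{1,j}$ be independent and uniform, and let $\theta_{k,j}=0$ for $k\ge2$. Then the $x_j$ are independent and uniform.

Connect client 1 to $n$ copies of the rest of the system. Copy $i$ consists of the PSs in $H_i$ and its own clients $2,\dots,K$, with independent coins $\omega_i$. The clients in copy $i$ hear nothing from PSs outside $H_i$. PSs outside all the $H_i$ are silent. For each $i$, this experiment is a legal execution with benign set $H_i$, in which the Byzantine PSs simulate the other copies.

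Everything in copy $i$, including its sets $S_{2,j}$, is determined by $Y^1_{H_i}$ and $\omega_i$. Lemma 4 and Fano's inequality [21] give

$$\mathrm{Ent}(x_j\mid Y^1_{H_i},\omega_i)\le1+\log Q+2\delta D\qquad(j\le T_i).$$

Since $\omega_i$ is independent of the trajectory,

$$\mathrm{Ent}(Y^1_{H_i})\ge I(x_1,\dots,x_{T_i};Y^1_{H_i}\mid\omega_i)\ge T_i\big((1-2\delta)D-\log2Q\big).$$

Sum over the disjoint sets $H_i$ and apply (5).

(b) Let all $\theta_{k,j}$ be independent and uniform, and let all PSs follow the protocol. By Lemma 5, every $H\in\mathcal H$ satisfies

$$\sum_{s\in H}\mathrm{Ent}(Y_s)\ge\mathrm{Ent}(Y_H)\ge KT(D-\log Q).$$

Thus $y_s=\mathrm{Ent}(Y_s)/(KT(D-\log Q))$ is feasible in the definition of $\tau^*$. Summing (5) over the clients proves the claim.

(c) Use the same execution, and let $\Theta_h$ collect the $\theta_{k,j}$ with $j\le hT$. For $|H|=h$, Lemma 5 gives $\mathrm{Ent}(\Theta_h\mid Y_H)\le KhT\log Q$. Therefore

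$$\mathrm{Ent}(Y_H\mid\Theta_{h-1})\ge KTD-KhT\log Q+\mathrm{Ent}(Y_H\mid\Theta_h).$$

Let $A_h$ be the average of $\mathrm{Ent}(Y_H\mid\Theta_{h-1})/h$ over the sets of size $h$, and let $A_{P+1}=0$. Han's inequality [21] states that the average of $\mathrm{Ent}(Y_H\mid Z)/|H|$ over sets of a given size does not increase with the size. Applying it with $Z=\Theta_h$ gives

$$A_h\ge KT(D/h-\log Q)+A_{h+1}.$$

Hence $A_1\ge KT(D\ln P-P\log Q)$, while (5) gives $A_1\le KN(U+P)/P$. ■

Now fix $P$, and let $D\to\infty$, $U/D\to1$, $\delta\to0$ and $(\log Q)/D\to0$. Both of our algorithms can operate in this regime. Part (a) then makes (2) necessary, so Theorem 1 describes all attainable speed profiles. In particular, the optimal slowdown for a family $\mathcal H$ is $\nu(\mathcal H)$. Part (b) matches Theorem 2. Part (c) requires about $PT\ln P$ rounds for a task that Corollary 1(b) completes in $PT+4P^3$ rounds.

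The list size $\nu$ is optimal as well, by the usual splitting argument. In the experiment for (a), give the $\nu$ copies distinct values of $\theta_{2,1}$. If $\delta<1/\nu$, then with positive probability client 1 must list all $\nu$ different values of $x_T$.

### E. The Minimax Convergence Rate

We now show that the factor $\nu$ does not come from insisting on an exact trajectory. Let $w^*$ minimize $F=\frac1K\sum_kF_k$ on $\mathbb R^d$.

**Assumption 1.** *Each $F_k$ is $L$-smooth and $\mu$-strongly convex, with $L>\mu>0$, and $\|w^*\|\le R$ for a known $R>0$.*

**Assumption 2.** *Client $k$ accesses $F_k$ through at most $E$ stochastic gradients per round, at points of its choice. The gradients are unbiased, use independent samples, and have variance at most $\sigma^2$, where $\sigma>0$.*

Suppose at most $B<P$ PSs are Byzantine, and each client outputs at most $\nu=\lfloor P/(P-B)\rfloor$ models. The *risk* of a protocol is the supremum of $\mathbb E\min_{w\in\text{list}}\|w-w^*\|^2$ over instances, adversaries and clients. Let $\varepsilon_N$ be the infimum of the risk over $N$-round protocols.

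**Theorem 4.** *Under Assumptions 1 and 2,*

$$\Big(1-\frac1K\Big)\frac{\nu\sigma^2}{\mu^2KE}\le\liminf_{N\to\infty}N\varepsilon_N\le\limsup_{N\to\infty}N\varepsilon_N\le\frac{\nu\sigma^2}{\mu^2KE}.$$

*The lower bound holds even if clients may send unlimited messages to all PSs in every round.*

*Proof.* **Upper bound.** Take for (1) mini-batch SGD from $x_0=0$, with $E$ samples per client and step size $\eta_j=1/(\mu j+L)$. Put $\kappa=L/\mu$ and $\Delta_j=\mathbb E\|x_j-w^*\|^2$. An exact gradient step contracts distances by $1-\mu\eta_j=(j+\kappa-1)/(j+\kappa)$. Hence

$$(j+\kappa)^2\Delta_j\le(j+\kappa-1)^2\Delta_{j-1}+\frac{\sigma^2}{\mu^2KE},\qquad\text{so}\qquad\Delta_T\le\frac{\kappa^2R^2}{T^2}+\frac{\sigma^2}{\mu^2KET}.$$

Apply Corollary 1(a) with $T=\lfloor N/\nu\rfloor-4P^2$ and $\delta=N^{-2}$. Each client outputs the $T$-th confirmed vectors of its branches, projected on the ball of radius $R$, or the origin if there are none. The risk is at most $\Delta_T+4R^2/N^2$.

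**Lower bound.** It suffices to take $d=1$, since other coordinates can carry a known quadratic. Replacing $F_k(w)$ by $F_k(\gamma w)/\gamma^2$ and $\sigma$ by $\sigma/\gamma$ preserves the claim, so assume $R=4\nu+1$.

Let $c_i=4i$ for $1\le i\le\nu$. Let $g$ be continuous, with slope $\mu$ on each $[c_i-1,c_i+1]$ and slope $(L+\mu)/2$ elsewhere. Let $\psi$ equal 1 on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Fix $0<t<1$ with $\mu t\le(L-\mu)/2$. For $\theta\in[-t,t]^\nu$, define *world $i$* by

$$F_1'(w)=g(w)-Kg(c_i),\qquad F_k'(w)=g(w)-\mu\sum_{l=1}^\nu\theta_l\,\psi(w-c_l)\quad(k\ge2).$$

All slopes lie in $[\mu,L]$. The minimizer in world $i$ is $w_i=c_i+(1-1/K)\theta_i$. Every gradient receives independent $\mathcal N(0,\sigma^2)$ noise.

Choose disjoint sets $H_1,\dots,H_\nu$ of $P-B$ PSs each, and let the remaining PSs be silent. Run a single set of clients $2,\dots,K$ together with $\nu$ copies of client 1. Copy $i$ has the objective of world $i$ and communicates only with $H_i$. For each $i$, this is a legal execution of world $i$ with benign set $H_i$. So if the protocol has risk $\varepsilon$, the list of client 2 has mean squared error at most $\varepsilon$ for every $w_i$ in this one experiment.

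Draw the $\theta_i$ independently with density $t^{-1}\cos^2(\pi\theta_i/2t)$, whose Fisher information is $\pi^2/t^2$. Let $n_i$ be the expected sum of $\psi(w-c_i)^2$ over all queries $w$ of clients $2,\dots,K$. The bumps do not overlap, so some $i$ has $n_i\le(K-1)EN/\nu$.

Given the other $\theta_l$, the experiment depends on $\theta_i$ only through the Gaussian answers to these queries. Its average Fisher information for $\theta_i$ is therefore $\mu^2n_i/\sigma^2$. The van Trees inequality [22] bounds the mean squared error of any estimator from below by the reciprocal of the sum of these two informations. So every estimate $\hat w$ of $w_i$ satisfies

$$\mathbb E(\hat w-w_i)^2\ge\frac{(1-1/K)^2}{\mu^2(K-1)EN/(\nu\sigma^2)+\pi^2/t^2}. \tag{6}$$

Take $\hat w$ to be the $i$-th smallest entry of client 2's list, clipped to $[c_i-t,c_i+t]$, or $c_i$ if there is no such entry. By Markov's inequality, with probability at least $1-\nu\varepsilon$ every $w_l$ has a list entry at distance less than 1. The $w_l$ are more than 2 apart, and the list has at most $\nu$ entries. On this event, the $i$-th smallest entry is thus the one nearest to $w_i$. Outside the event, $|\hat w-w_i|\le2t$.

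The left side of (6) is therefore at most $\varepsilon(1+4\nu t^2)$. Multiply by $N$, let $N\to\infty$, and then let $t\to0$. ■

## VI. Numerical Illustration

Table II evaluates the asymptotic slowdowns for ten PSs. Its entries are values of formulas, not measurements, and they omit the additive delays.

| Bound $B$ | 2 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $B+1$ separate trainings | 3 | 5 | 6 | 7 | 8 | 9 | 10 |
| Error-correcting code | 1.67 | 5 | – | – | – | – | – |
| Optimal deterministic | 1.25 | 1.67 | 2 | 2.5 | 3.33 | 5 | 10 |
| Optimal randomized | 1 | 1 | 2 | 2 | 3 | 5 | 10 |

TABLE II: Slowdown for $P=10$.

The gap between the last two rows is unbounded for other failure patterns. Let the PSs be the $q^2+q+1$ points of a projective plane of order $q$, and suppose only that some line is benign. Any two lines meet, so $\nu=1$. Fed-Fork then gives a unique exact model with no asymptotic slowdown, although only about $\sqrt P$ PSs need be benign. The optimal deterministic slowdown is $\tau^*=P/(q+1)>q$.

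## VII. Conclusion

With benign synchronous clients, a Byzantine majority of PSs does not prevent exact federated training, provided that clients accept a short list. For summation-based methods and large models, the speeds attainable by black-box protocols are exactly those that satisfy the packing condition (2). A known bound $B$ costs the factor $\lfloor P/(P-B)\rfloor$, and the same factor governs the minimax rate of strongly convex stochastic optimization.

We have not optimized the additive delay. Our analysis also relies on all benign PSs receiving the same reports from the clients. The optimal speed with Byzantine clients, or with clients that reach only some PSs, remains open.
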